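# Constructive *Q*-Matrix Identifiability with Fewer Than 2*K* Items: Main-Effect Models and a Duality for Saturated Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strict identifiability theorems for main-effect and saturated cognitive diagnostic models (CDMs) with $K$ attributes have required at least $2K$ binary items. This article asks whether that bound is necessary. We assume strictly monotone items and positive probabilities for all attribute profiles. Competing models have at most $K$ attributes, each with one pure item whose location is unknown. For main-effect CDMs with identity, log or logit links, the bound is not necessary. On an explicit class of $Q$-matrices, which includes tests of at most $K+2\lceil\sqrt K\rceil$ items for every $K\ge5$, the response distribution determines $K$, $Q$ and all continuous parameters among main-effect competitors. No parameter values are excepted. For saturated CDMs the bound is necessary. A duality between pure and non-pure items makes every $Q$-matrix that has a pure item per attribute and fewer than $2K$ rows non-identifiable at some parameter values. However, on certain sparse designs with $(1+\varepsilon)K$ items and large $K$, saturated models are identifiable among sparse competitors once the item parameters avoid an explicit null set. This holds for every positive attribute distribution. In both positive results, the model is recovered from the column spaces of unfoldings of the response tensor.

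**Keywords:** Cognitive diagnostic model; Constructive proof; Duality; Identifiability; *Q*-matrix; Tensor unfolding

## 1. Introduction

A cognitive diagnostic model (CDM) explains $J$ item responses by $K$ binary attributes. Its $Q$-matrix (Tatsuoka, 1983) records which attributes each item measures. In exploratory work the $Q$-matrix is unknown, so one needs to know which tests allow it to be recovered, and how short they can be.

For the DINA model the answer is known. One identity submatrix and about $\log_2K$ further items suffice (Gu and Xu, 2021). The situation is different for main-effect and saturated models, such as the ACDM, reduced-RUM, LLM, GDINA and LCDM (de la Torre, 2011; DiBello et al., 2012; Henson et al., 2009; Maris, 1999). Xu and Shang (2018) and Fang et al. (2019) use two or three identity submatrices. Culpepper (2023), Lee and Gu (2025) and Lin and Xu (2026) replace identity submatrices by more flexible blocks. Generic identifiability has been proved under double matching conditions (Chen et al., 2020; Gu and Xu, 2021), which again need more than $2K$ items. Gu (2026) reached exactly $2K$ items. That article recovers $K$ and $Q$ from ranks of tensor unfoldings, among models with two pure items per attribute. To our knowledge, no strict identifiability theorem for these models with binary items goes below $2K$.

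The bound has a common source. Both Kruskal's (1977) theorem and the rank test of Gu (2026) for multi-attribute items use a matrix of rank $2^K$, which requires $K$ binary items on each side. We instead use unfoldings whose row group consists of one item and the pure items of its attributes. Such unfoldings can be informative in a much shorter test. The difficulty is that their ranks may mislead, because dependence among the attributes can imitate a measurement relation. We therefore study their column spaces and determine when imitation is possible.

We obtain three results, for strictly monotone items and positive profile probabilities. In each, competing models have at most $K$ attributes and a pure item for every attribute.

1. **Main-effect models need few items beyond $K$.** On an explicit class of designs, we give a necessary and sufficient condition for strict identifiability of the whole model among main-effect competitors (Theorem 1). It is met by tests with $K+O(\sqrt K)$ items.
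2. **Saturated models need $2K$ items.** If some $\ell$ attributes are measured by at most $2\ell$ items, then some parameter values admit a second model (Theorem 2). Among designs with a pure item per attribute, the design $(I_K;I_K)$ of Gu (2026) is thus the only one with $J\le2K$ whose $Q$-matrix can be strictly identifiable.
3. **The obstruction can be confined to the item parameters.** For certain sparse designs with $J/K$ arbitrarily close to one, identifiability among sparse competitors can fail only if some item satisfies an explicit algebraic equation (Theorem 3).

None of these results requires a generic attribute distribution. They therefore cover independent attributes and higher-order models, which form null sets among all attribute distributions.

Section 2 introduces the model and a toy example. Section 3 states the results and the recovery procedure. Section 4 discusses their limits, and the Appendix contains the proofs.

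## 2. Unfoldings of a Short Test

### 2.1. Model Setup

Let $\mathbf R\in\{0,1\}^J$ be the responses, which are conditionally independent given the attributes $\mathbf A\in\{0,1\}^K$. Write
$$p_\alpha=\mathbb P(\mathbf A=\alpha),\qquad \theta_j(\alpha)=\mathbb P(R_j=1\mid\mathbf A=\alpha),\qquad \mathrm{pa}(j)=\{k:q_{jk}=1\}.$$
Every model in this article, true or competing, satisfies the following assumption.

**Assumption 1.** All $p_\alpha$ are positive. Each $\mathrm{pa}(j)$ is nonempty. Each $\theta_j$ takes values in $(0,1)$, depends only on the attributes in $\mathrm{pa}(j)$, and is strictly increasing in each of them.

Like Gu (2026), we thus exclude multi-attribute DINA and DINO items. Without further restrictions, Assumption 1 describes the monotone saturated models. An item is a *main-effect item* if
$$f_j(\theta_j(\alpha))=\beta_{j0}+\sum_{k\in\mathrm{pa}(j)}\beta_{jk}\alpha_k,\qquad\beta_{jk}>0,$$
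where $f_j$ is the identity (ACDM), the logarithm (reduced-RUM) or the logit (LLM). The link may be unknown and may differ between items.

An item is *pure* if it measures one attribute. A $Q$-matrix is *complete* if every attribute has a pure item. We then choose one pure item per attribute and call these items the *anchors*. We use three families of models with complete $Q$-matrices:

- $\mathcal F_{\rm sat}$ contains all such models;
- $\mathcal F_{\rm main}$ contains those with only main-effect items;
- $\mathcal F_d$ contains those in which each item measures at most $d$ attributes.

**Definition 1.** A model with $K$ attributes is *identifiable within* $\mathcal F$ if the following holds. Every model in $\mathcal F$ with at most $K$ attributes and the same distribution of $\mathbf R$ has the same $(K,Q,\Theta,\mathbf p)$, up to a permutation of the attributes.

Some bound on the number of attributes is unavoidable, since $Q=I_J$ with nearly noiseless items reproduces any positive distribution.

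### 2.2. Population Tensor and Screens

Put $v(x)=(1-x,x)^\top$. The distribution of $\mathbf R$ is the tensor
$$\mathcal T=\sum_\alpha p_\alpha\bigotimes_{j=1}^Jv(\theta_j(\alpha)).$$
For $C\subseteq[J]$, the unfolding $[\mathcal T]_{C,:}$ is the joint probability table of $\mathbf R_C$ and the remaining responses.

**Definition 2 (Screen).** Let $S$ be a nonempty set of items and let $j\notin S$. The pair $(j,S)$ is a *screen* if the column space of $[\mathcal T]_{S\cup\{j\},:}$ is contained in
$$\mathrm{span}\Big\{v(\tau(a))\otimes\bigotimes_{i\in S}v(t_i^{a_i}):a\in\{0,1\}^S\Big\},\tag{1}$$
for some numbers $0<t_i^0<t_i^1<1$ and some strictly increasing $\tau:\{0,1\}^S\to(0,1)$. These data are part of the screen.

It is a *main-effect screen* if $\tau$ has main-effect form. It is *exact* if each $i\in S$ is truly pure with response probabilities $t_i^0,t_i^1$, the items of $S$ together measure exactly $\mathrm{pa}(j)$, and $\tau$ reproduces $\theta_j$.

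Suppose that a competing complete model generates $\mathcal T$. Each of its non-anchor items, together with its anchors for the attributes of that item, forms a screen. Identifiability therefore reduces to understanding the screens that are not exact.

### 2.3. A Toy Example

Take $K=6$, $J=11$ and $Q=(I_6;H)$, with
$$H=\begin{pmatrix}1&1&1&0&0&0\\0&0&0&1&1&1\\1&0&0&1&0&0\\0&1&0&0&1&0\\0&0&1&0&0&1\end{pmatrix}.\tag{2}$$
No unfolding has rank $2^6$, because one side always has at most five items.

Consider instead the $16\times128$ unfolding with row group $\{1,2,3,7\}$. Its rows depend only on $A_1,A_2,A_3$. Among its columns, items 4–6 measure $A_4,A_5,A_6$, and each of items 9–11 adds one new attribute. By Lemma A.1, the column space is therefore all of (1) for the exact screen $(7,\{1,2,3\})$. It has dimension 8 and reveals the parameters of these four items.

The pair $(1,\{7,9\})$ can also be a screen, although it is not exact. For suitable saturated parameters, items 7–11 are pure items for five other attributes, and items 1–6 each measure two of those. Theorem 2 constructs such parameters. Theorem 1 shows that no such exchange occurs between main-effect models with this design.

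## 3. Identifiability Theory

### 3.1. Main-Effect CDMs

Let $\mathcal Q_1$ consist of the matrices that, after a row permutation, have the form $(I_K;H;Q^*)$. The block $Q^*$ is arbitrary with nonzero rows and may be empty. The rows of $H$, called *core items*, satisfy:

- **(H1)** Two core items share at most one attribute.
- **(H2)** Each attribute is measured by at least two core items. If it is measured by exactly two, then no third core item shares an attribute with both of them.

For example, $H$ may be the vertex–edge incidence matrix of any triangle-free simple graph with $K$ edges and no isolated vertex. A graph of disjoint edges gives the familiar three identity submatrices. The complete bipartite graph on $2+3$ vertices gives (2).

An *isolated cycle* is a nonempty set $L$ of attributes with two properties. Each attribute in $L$ is measured by exactly two non-anchor items. Each of those items measures exactly two attributes, both in $L$.

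**Theorem 1.** *Let $Q\in\mathcal Q_1$. Every main-effect CDM with matrix $Q$ is identifiable within $\mathcal F_{\rm main}$ if and only if $Q$ has no isolated cycle.*

Competitors need not belong to $\mathcal Q_1$. They may have dense rows and different pure items. If two main-effect models both have matrices in $\mathcal Q_1$ without isolated cycles, no bound on $K$ is needed: apply the theorem to the model with more attributes.

**Corollary 1.** *For every $K\ge5$, there is a $Q$-matrix with $J\le K+2\lceil\sqrt K\rceil$ rows for which every main-effect CDM is identifiable within $\mathcal F_{\rm main}$.*

A complete matrix has at least $K$ rows, so this length is optimal up to a factor $1+O(K^{-1/2})$. For $K=9$, $16$ and $25$, it gives tests of 15, 24 and 35 items.

Theorem 1 rests on two propositions. The first limits the ways in which a pure item can appear to be non-pure. The second treats screens that use the true anchors.

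**Proposition 1.** *Consider a main-effect CDM with $Q\in\mathcal Q_1$. Let $j$ be the anchor of attribute $l$. Let $(j,S)$ be a main-effect screen such that $S$ contains no pure item of $l$. Then $S$ contains every item other than $j$ that measures $l$. Moreover, each core item that measures $l$ measures exactly two attributes.*

**Proposition 2.** *If $Q\in\mathcal Q_1$, then every main-effect screen $(j,S)$ in which $S$ consists of anchors and $j$ is not an anchor is exact.*

### 3.2. Saturated CDMs

The next result shows that Corollary 1 has no counterpart for saturated models.

**Theorem 2 (Duality).** *Let $Q$ be complete, with $K\ge2$.*

*(a) Suppose that every attribute is measured by at least two items. Let $L$ be a nonempty set of attributes measured by $n\le2|L|$ items in total. Then some model with matrix $Q$ has the same response distribution as a different model in $\mathcal F_{\rm sat}$ with $K+n-2|L|$ attributes. The two $Q$-matrices differ, unless each attribute in $L$ is measured by exactly two items, both pure. If $L$ is an isolated cycle, both models can be taken to be ACDMs.*

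*(b) Suppose that $J\le2K$ and that $Q$ is not a row permutation of $(I_K;I_K)$. Then some model with matrix $Q$ has the same response distribution as a model in $\mathcal F_{\rm sat}$ with a different $Q$-matrix and at most $K$ attributes.*

When $L$ contains all attributes, the construction replaces the design $(I_K;H)$ by $(H^\top;I_{J-K})$. The design $(I_K;I_K)$ is its own dual, which explains how its $Q$-matrix can be identified although its item parameters cannot. The requirement of at least $2|L|+1$ items has the same form as the counting rule of factor analysis (cf. Anderson and Rubin, 1956).

The non-pure items in this construction are logistic, with lower and upper asymptotes inside $(0,1)$. The next definition isolates that property. A *Möbius map* is a nonconstant map $x\mapsto(c_1x+c_2)/(c_3x+c_4)$. Such a map is determined by its values at three points.

**Definition 3.** Item $i$ is *exceptional* if there are an attribute $k\in\mathrm{pa}(i)$ and a Möbius map with two distinct fixed points in $(0,1)$, with the following property. The map sends $\theta_i(\alpha)$ to $\theta_i(\alpha+\mathbf e_k)$ for four profiles that have $\alpha_k=0$ and distinct values of $\theta_i(\alpha)$.

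Möbius maps preserve cross-ratios. An exceptional item therefore satisfies one of finitely many nontrivial polynomial equations, so such items form a null set. A main-effect item is never exceptional (Lemma A.4).

**Theorem 3.** *Let $8\le w\le d$ and $m$ be integers with $(m-3)(w-7)>d$. Let $Q=(I_K;H)$ satisfy the following.*

- **(D1)** *Each row of $H$ has between $w$ and $d$ ones.*
- **(D2)** *The bipartite graph of $H$ has no cycle of length 4 or 6.*
- **(D3)** *Every nonempty set $L$ of at most $d+1$ attributes contains an attribute measured by at least $m$ rows of $H$ that measure no other attribute of $L$.*

*Then every model with matrix $Q$ and no exceptional item is identifiable within $\mathcal F_d$.*

Condition (D3) is a unique-neighbor property of the kind used for expander codes (Sipser and Spielman, 1996). Theorem 3 follows from a statement about individual screens.

**Proposition 3.** *Under the conditions of Theorem 3, if no item is exceptional, then every screen with $|S|\le d$ is exact.*

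**Corollary 2.** *For every $d\ge15$, there are designs that satisfy Theorem 3 and have $J=(1+6/d)K$.*

For these designs the dual model of Theorem 2 lies in $\mathcal F_d$, so the restriction on the items cannot be dropped. If the anchors are designated in advance, the duality is excluded and small designs suffice.

**Proposition 4.** *Let $Q=(I_K;H;Q^*)$ have at most $d$ ones in each row. Suppose that $H$ is the vertex–edge incidence matrix of a simple graph with no cycle of length at most $d$. Then every model with matrix $Q$ is identifiable among the models in $\mathcal F_d$ that have the same set of anchors.*

This applies to (2) with $d=3$.

### 3.3. The Recovery Procedure

Let $\mathcal F$ be $\mathcal F_{\rm main}$ for Theorem 1 and $\mathcal F_d$ for Theorem 3. For numbers $t_i^0<t_i^1$, define the affine functions
$$\lambda_i^0(x)=\frac{t_i^1-x}{t_i^1-t_i^0},\qquad\lambda_i^1(x)=1-\lambda_i^0(x).$$

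**Step 1.** Keep each pair $(j,S)$ for which the column space of $[\mathcal T]_{S\cup\{j\},:}$ *equals* a space of the form (1). For $\mathcal F_{\rm main}$, require a main-effect $\tau$. For $\mathcal F_d$, require $|S|\le d$. The numbers $t_i^0,t_i^1$ are found from a generalized eigenvalue problem.

**Step 2.** Examine the item sets $X$ in order of increasing size. For each $i\in X$, take $t_i^0,t_i^1$ from any kept pair with $i\in S\subseteq X$ and $j\notin X$. Skip $X$ if some $i$ has no such pair. For $a\in\{0,1\}^X$, compute the array
$$\mathbb E\Big[\mathbb 1(\mathbf R_{[J]\setminus X}=\cdot\,)\prod_{i\in X}\lambda_i^{a_i}(R_i)\Big].$$
Stop at the first $X$ for which these arrays equal $p_a\bigotimes_{j\notin X}v(\theta_j(a))$ for a model in $\mathcal F$ whose anchors are $X$, with response probabilities $t_i^0,t_i^1$.

**Proposition 5.** *Consider a main-effect model with $Q\in\mathcal Q_1$ and no isolated cycle, or a model as in Theorem 3 with no exceptional item. The procedure returns $(K,Q,\Theta,\mathbf p)$ up to a permutation of the attributes.*

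The procedure examines at most $J2^J$ unfoldings and $2^J$ sets. The number of linear-algebra problems it solves is therefore polynomial in the size of $\mathcal T$.

## 4. Discussion

The results explain the role of the second identity submatrix. A test with one identity submatrix can hold enough information to determine every parameter. What may be lost is the distinction between anchors and other items. Main-effect links rule out the exchange on the designs of Theorem 1, and designated anchors rule it out on those of Proposition 4. For unrestricted saturated items, it cannot be ruled out below $2K$ items.

Theorem 1 also applies to ordinal responses when every indicator $\mathbb 1(R_j\ge c)$ is a main-effect item with $\mathbf q$-vector $\mathbf q_j$, in both the true and the competing model. One applies the theorem to each choice of one threshold per item.

Several limits should be noted. Competitors must have a pure item for each attribute. Theorem 1 restricts them to main-effect links, whereas the $Q$-matrix theorem of Gu (2026) does not. Theorem 3 requires a very large $K$, so it describes a limit and does not supply practical designs. We do not know whether the term $2\lceil\sqrt K\rceil$ in Corollary 1 can be reduced to $O(\log K)$, as for the DINA model. Finally, the procedure uses the population tensor, and its sampling behavior is not studied here.

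## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5:111–150.

Chen, Y., Culpepper, S., and Liang, F. (2020). A sparse latent class model for cognitive diagnosis. *Psychometrika*, 85(1).

Culpepper, S. A. (2023). A note on weaker conditions for identifying restricted latent class models for binary responses. *Psychometrika*, 88:158–174.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika*, 76:179–199.

DiBello, L. V., Stout, W. F., and Roussos, L. A. (2012). Unified cognitive/psychometric diagnostic assessment likelihood-based classification techniques. In *Cognitively Diagnostic Assessment*, 361–389. Routledge.

Fang, G., Liu, J., and Ying, Z. (2019). On the identifiability of diagnostic classification models. *Psychometrika*, 84:19–40.

Füredi, Z., Lazebnik, F., Seress, Á., Ustimenko, V. A., and Woldar, A. J. (1995). Graphs of prescribed girth and bi-degree. *Journal of Combinatorial Theory, Series B*, 64:228–239.

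Gu, Y. (2026). Constructive *Q*-matrix identifiability via novel tensor unfolding. *Psychometrika*, 91:131–150.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the *Q*-matrix. *Statistica Sinica*, 31:449–472.

Henson, R. A., Templin, J. L., and Willse, J. T. (2009). Defining a family of cognitive diagnosis models using log-linear models with latent variables. *Psychometrika*, 74:191–210.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 18:95–138.

Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Leurgans, S. E., Ross, R. T., and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14:1064–1083.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

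Maris, E. (1999). Estimating multiple classification latent class models. *Psychometrika*, 64:187–212.

Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722.

Smolensky, P. (1986). Information processing in dynamical systems: foundations of harmony theory. In *Parallel Distributed Processing*, Vol. 1. MIT Press.

Tatsuoka, K. K. (1983). Rule space: an approach for dealing with misconceptions based on item response theory. *Journal of Educational Measurement*, 20:345–354.

Xu, G. and Shang, Z. (2018). Identifying latent structures in restricted latent class models. *Journal of the American Statistical Association*, 113:1284–1295.

Xu, G. and Zhang, S. (2016). Identifiability of diagnostic classification models. *Psychometrika*, 81:625–649.

## Appendix

Section A proves the main results, and Section B proves the supporting lemmas.

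A *score* is an affine function $\varphi$, so that $\mathbb E[\varphi(R_i)\mid\mathbf A=\alpha]=\varphi(\theta_i(\alpha))$. Scores that vanish on selected classes are a standard device (Xu and Zhang, 2016). For a set $B$ of items, let $V_B$ be the span of the functions $\alpha\mapsto\prod_{i\in B}\varphi_i(\theta_i(\alpha))$. This is the space of conditional expectations of functions of $\mathbf R_B$.

For a screen $(j,S)$, put
$$C=S\cup\{j\},\qquad\omega_i=\lambda_i^1/\lambda_i^0,\qquad\pi_\alpha(a)=\prod_{i\in S}\lambda_i^{a_i}(\theta_i(\alpha)).$$
The function $(R_j-\tau(a))\prod_{i\in S}\lambda_i^{a_i}(R_i)$ annihilates the space (1). Hence
$$\sum_\alpha p_\alpha\{\theta_j(\alpha)-\tau(a)\}\pi_\alpha(a)h(\alpha)=0\qquad\text{for all }a\in\{0,1\}^S,\ h\in V_{[J]\setminus C}.\tag{A.1}$$
Say that $i\in S$ is *pinned* at $\alpha$ if $\theta_i(\alpha)\in\{t_i^0,t_i^1\}$. The support of $\pi_\alpha$ is a nonempty subcube whose fixed coordinates are the pinned items. Since $\tau$ is strictly increasing, it is not constant on any subcube with more than one point.

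## A. Proofs of the Main Results

A *resolving sequence* is a list of items in which each item measures exactly one attribute not measured by its predecessors. A set of items *resolves* $k$ if it contains a resolving sequence that measures $k$. The first lemma is essentially Lemma 1 of Lee and Gu (2025).

**Lemma A.1.** *If $B$ contains a resolving sequence that measures the attribute set $F$, then $V_B$ is closed under multiplication by every function of $\alpha_F$. In particular, it contains all such functions.*

**Lemma A.2.** *If $\{\theta_j(\alpha)-\tau(a)\}\pi_\alpha(a)=0$ for all $\alpha$ and $a$, then the screen is exact.*

**Lemma A.3.** *Let $(j,S)$ be a main-effect screen, and let $x\in S$ be a pure item of attribute $k$. Suppose that two disjoint sets of items, containing neither $j$ nor $x$, each resolve $k$. Then $t_x^0,t_x^1$ are the true response probabilities of $x$.*

We then call $x$ *calibrated*. In that case $\lambda_x^{a_x}(\theta_x(\alpha))=\mathbb 1(\alpha_k=a_x)$.

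**Lemma A.4.** *Let $i$ be a main-effect item and let $k\in\mathrm{pa}(i)$. No Möbius map with a fixed point in $(0,1)$ sends $\theta_i(\alpha)$ to $\theta_i(\alpha+\mathbf e_k)$ for three profiles with $\alpha_k=0$ and distinct values of $\theta_i(\alpha)$.*

**Lemma A.5.** *Let $0<g_0<g_1<1$ and $\mu(x)=(x-g_0)/(g_1-x)$. Let $f$ be one of the three links. Suppose that $\tau_{ab}\in(0,1)\setminus\{g_0,g_1\}$ satisfy $f(\tau_{ab})=c+a\beta+b\beta'$ for $a,b\in\{0,1\}$, with $\beta,\beta'>0$. If $\mu(\tau_{00})\mu(\tau_{11})=\mu(\tau_{10})\mu(\tau_{01})$, then $2c+\beta+\beta'=f(g_0)+f(g_1)$.*

**Lemma A.6.** *Suppose that each true attribute is measured by a non-anchor item. If a competing model for $\mathcal T$ has the true anchors as its anchors, and the screens of its non-anchor items are exact, then it equals the true model up to a permutation of the attributes.*

### A.1. Proof of Proposition 1

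**Step 1: every anchor in $S$ is calibrated.** Let $x\in S$ be the anchor of $k$, so $k\ne l$. For a core item $i$ that measures $k$, let $B_i$ consist of $i$ and the anchors of $\mathrm{pa}(i)\setminus\{k\}$. Each $B_i$ resolves $k$. By (H1) these sets are disjoint, so at most one contains $j$. If two of them avoid $j$, Lemma A.3 applies.

Otherwise $k$ has exactly two core items $i,i'$, and one of them, say $i$, measures $l$. Let $i''$ be another core item that measures $l$. By (H1), $i''$ does not measure $k$. By (H2), it shares no attribute with $i'$. List the anchors of $(\mathrm{pa}(i)\cup\mathrm{pa}(i''))\setminus\{k,l\}$, then $i''$, then $i$. This resolving sequence measures $k$ and avoids $j$, $x$ and $B_{i'}$. Lemma A.3 again applies.

**Step 2: $S$ contains the other items that measure $l$.** Write $\alpha=(b,\gamma)$ with $b=\alpha_l$. Let $g_0<g_1$ be the response probabilities of $j$. Any $\gamma$ can be isolated in (A.1), by the calibrated anchors in $S$ and by scores on the anchors outside $C$. Thus, for all $\gamma$ and $a$,
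$$p_{0,\gamma}\{\tau(a)-g_0\}\pi_{0,\gamma}(a)=p_{1,\gamma}\{g_1-\tau(a)\}\pi_{1,\gamma}(a).\tag{A.2}$$
When $a$ disagrees with $\gamma$ on an anchor in $S$, both sides are zero.

Suppose that an item outside $C$ measures $l$. A score on that item isolates $b$ as well, so both sides of (A.2) always vanish. By Lemma A.2 the screen is exact, and $S$ contains a pure item of $l$. This contradicts the hypothesis. Hence all other items that measure $l$ lie in $S$, and none of them is pure.

**Step 3: the core items of $l$ measure two attributes.** Suppose that a core item $i$ measures $l$ and at least two other attributes. Let $i'$ be another core item that measures $l$. Restrict $\gamma$ to be zero outside $\mathrm{pa}(i)$. By (H1), $\theta_{i'}(b,\gamma)$ is then independent of $\gamma$. By monotonicity, $\theta_i(b,\gamma)$ takes at least three values for each $b$.

We first show that neither item is ever pinned. Suppose that one of them, say $u$, has $\theta_u(b,\gamma)=t_u^c$. On the face $a_u=1-c$, the function $\pi_{b,\gamma}$ vanishes identically. The function $\pi_{1-b,\gamma}$ does not, because $\theta_u(1-b,\gamma)\ne t_u^c$. By (A.2), $\tau$ is constant on the part of its support in that face. That part is therefore a single point, so the other item is pinned at $(1-b,\gamma)$.

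Hence any pinning implies that $i'$ is pinned at some $(b,\gamma)$, and so at $(b,\gamma)$ for every $\gamma$. Then $i$ is pinned at $(1-b,\gamma)$ for every $\gamma$. This is impossible, since $\theta_i(1-b,\cdot)$ takes three values.

Now fix $\gamma$. Choose the coordinates of $a$ other than $a_i,a_{i'}$ so that $\pi_{0,\gamma}$ is nonzero on the resulting square. On this square, $\pi_{1,\gamma}$ is zero everywhere or nowhere. The first case would make $\tau$ constant by (A.2), so the second holds. Since $g_0\ne g_1$, equation (A.2) also shows that $\tau\notin\{g_0,g_1\}$ on the square. With $\mu$ as in Lemma A.5, it becomes
$$\mu(\tau(a))=\kappa_\gamma\,\rho_i(\gamma)^{a_i}\rho_{i'}^{a_{i'}},\qquad\rho_i(\gamma)=\frac{\omega_i(\theta_i(1,\gamma))}{\omega_i(\theta_i(0,\gamma))},$$
where $\kappa_\gamma\ne0$ and $\rho_{i'}$ is defined in the same way.

Because $\tau$ has main-effect form, its coefficients of $a_i$ and $a_{i'}$ are the same on every such square. Lemma A.5 determines its intercept on the square. The four values of $\tau$ are therefore independent of $\gamma$, and $\rho_i(\gamma)$ equals a constant $\rho$.

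The Möbius map $x\mapsto\omega_i^{-1}(\rho\,\omega_i(x))$ fixes $t_i^0\in(0,1)$ and sends $\theta_i(0,\gamma)$ to $\theta_i(1,\gamma)$ for every $\gamma$. This contradicts Lemma A.4. ∎

### A.2. Proof of Proposition 2

For each attribute $k$ whose anchor lies in $S$, choose two core items that measure $k$. If neither is $j$, the corresponding sets $B_i$ from Section A.1 show that the anchor is calibrated.

Let $L$ be the set of the remaining such attributes, so $L\subseteq\mathrm{pa}(j)$. For $k\in L$, one chosen core item is $j$. The other, $i_k$, lies outside $C$. By (H1), it measures no other attribute of $L$.

Fix $\alpha$ and $a$ with $\pi_\alpha(a)\ne0$. In (A.1), the calibrated anchors and scores on the anchors outside $C$ isolate the coordinates of $\alpha$ outside $L$. Scores on the distinct items $i_k$ then isolate its coordinates in $L$. Only the term indexed by $\alpha$ remains, so that term is zero. Lemma A.2 gives exactness. ∎

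### A.3. Proofs of Theorem 1 and Corollary 1

Necessity follows from the last statement of Theorem 2(a). For sufficiency, take a competitor in $\mathcal F_{\rm main}$ with anchor set $X'$ and $|X'|\le K$. Let $L$ be the set of true attributes that have no pure item in $X'$. Let $P$ be the set of truly non-pure items in $X'$. Then
$$K\ge|X'|\ge K-|L|+|P|,$$
so $|P|\le|L|$.

Suppose that $L$ is nonempty. For $l\in L$, the true anchor of $l$ is a non-anchor item of the competitor. It therefore has a main-effect screen with $S\subseteq X'$. By Proposition 1, every non-anchor item that measures $l$ belongs to $P$. At least two of these are core items, and each of those measures exactly two attributes.

Count the pairs $(l,i)$ in which $l\in L$ and $i$ is a core item that measures $l$. There are at least $2|L|$ such pairs and at most $2|P|$. Equality must hold throughout. Thus every item in $P$ is a core item with exactly two attributes, both in $L$. Also, every $l\in L$ is measured by exactly two non-anchor items. So $L$ is an isolated cycle, a contradiction.

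Hence $L$ is empty, and $X'$ consists of exactly one pure item per attribute. Pure items of the same attribute have identical rows, so we may take $X'$ as the true anchors. Proposition 2 and Lemma A.6 complete the proof of Theorem 1.

For Corollary 1, let $n=\lceil\sqrt K\rceil\ge3$. Place the attributes in an $n\times n$ array, filling it row by row. Use one core item for each nonempty row and each nonempty column. Conditions (H1) and (H2) hold.

An isolated cycle would contain all attributes of some column, and hence an attribute in the first row. The item for that row measures $n\ge3$ attributes, so there is no isolated cycle. ∎

### A.4. Proof of Theorem 2

**(a)** Let $P$ be the set of non-anchor items that measure some attribute in $L$, so $|P|=n-|L|$. Let $\zeta\in\{-1,1\}^K$ and $\sigma\in\{-1,1\}^P$ have joint probability proportional to
$$\exp\Big(\sum_{i\in P}\sum_{k=1}^Kq_{ik}\sigma_i\zeta_k\Big).$$
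This is a restricted Boltzmann machine (Smolensky, 1986). Given either vector, the coordinates of the other are independent.

Given $(\zeta,\sigma)$, generate the responses independently. The anchor of $k$ has success probability $\frac12+\frac14\zeta_k$. An item $i\in P$ has success probability $\frac12+\frac14\sigma_i$. Every other item is an ACDM item in its own attributes, none of which lies in $L$.

First condition on $\zeta$. The responses are independent, and for $i\in P$,
$$\theta_i=\tfrac12+\tfrac14\tanh\Big(\sum_kq_{ik}\zeta_k\Big).$$
This is a model with matrix $Q$ that satisfies Assumption 1.

Next condition on $\sigma$ and $(\zeta_k)_{k\notin L}$. The responses are again independent. The items of $P$ are now pure, and the anchor of $k\in L$ has success probability
$$\tfrac12+\tfrac14\tanh\Big(\sum_{i\in P}q_{ik}\sigma_i\Big).$$
The sum is nonempty by hypothesis. This is a model in $\mathcal F_{\rm sat}$ with $K-|L|+|P|=K+n-2|L|$ attributes.

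The two $Q$-matrices can agree only if $|P|=|L|$ and every item of $P$ is pure in $Q$. This is the stated exception. Even then, the parameters of the anchors of $L$ differ, since $\tanh1\ne1$.

For an isolated cycle, each argument of $\tanh$ is a sum of two signs. On $\{-2,0,2\}$ the function $\tanh$ is linear, so both models are ACDMs.

**(b)** If every attribute is measured at least twice, apply (a) with $L=[K]$. Otherwise some attribute $k$ is measured only by its anchor. Let $A_k$ be a copy of another attribute $A_l$, flipped independently with probability $1/4$. The anchor of $k$ is then a pure item for $l$ in a complete model with $K-1$ attributes. ∎

### A.5. Proof of Proposition 3

Choose a maximal resolving sequence among the items outside $C$. Let $L$ be the set of attributes that it does not measure. If $L$ is empty, Lemma A.1 isolates every term of (A.1), and the screen is exact by Lemma A.2.

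Suppose that $L$ is nonempty. By maximality, no item outside $C$ measures exactly one attribute of $L$. In particular, the anchors of $L$ lie in $C$, so $|L|\le d+1$. By Lemma A.1, for each profile $\gamma$ of the attributes outside $L$, each $a$, and any scores $\varphi_i$,
$$\sum_{\alpha:\,\alpha_{[K]\setminus L}=\gamma}p_\alpha\{\theta_j(\alpha)-\tau(a)\}\pi_\alpha(a)\prod_{i\notin C}\varphi_i(\theta_i(\alpha))=0.\tag{A.3}$$

Repeated use of (D3) orders $L$ as $k_1,\dots,k_n$, with the following property. For each $r$, there is a set $B_r$ of $m$ rows of $H$ that measure $k_r$ and none of $k_{r+1},\dots,k_n$. These sets are disjoint, and $B_1\subseteq C$.

**Step 1: private attributes.** Call an attribute *private* to $i\in C$ if $i$ measures it and no other item of $C$ does. The private attributes of a row of $H$ lie outside $L$, because the anchors of $L$ are in $C$.

Suppose that $B_r\subseteq C$. By (D2), the sets $\mathrm{pa}(i)\setminus\{k_r\}$ for $i\in B_r$ are disjoint. Also by (D2), each item of $C\setminus B_r$ measures at most one attribute in their union. So at most $d$ attributes in the union fail to be private.

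An item of $B_r$ with fewer than seven private attributes accounts for at least $w-7$ of those. Since $d/(w-7)<m-3$, at least four items of $B_r$ have seven or more private attributes. At least three of these lie in $S$.

**Step 2: regular settings.** Take such an item $i\in B_r\cap S$. Start with all attributes other than $k_r$ at zero, and switch on seven private attributes one at a time. This gives eight settings. Let $x_s<y_s$ be the values of $\theta_i$ in setting $s$ when $\alpha_{k_r}=0$ and $1$. Both sequences increase strictly with $s$.

Call a setting *regular* if $x_s,y_s\notin\{t_i^0,t_i^1\}$. At least four settings are regular. In a regular setting, the ratio $\rho_i=\omega_i(y_s)/\omega_i(x_s)$ is finite and differs from $0$ and $1$.

Let $c$ and $e$ be the midpoint and half-length of $[t_i^0,t_i^1]$. Then $\rho_i=-1$ is equivalent to $(x_s-c)(y_s-c)=e^2$. By monotonicity, this holds at most once with both factors positive and at most once with both negative. So some regular setting has $\rho_i\ne-1$.

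Choose three such items $i_1,i_2,i_3$ in $B_1\cap S$, and put $I_1=\{i_1,i_2,i_3\}$. For $r\ge2$, let $I_r$ consist of one item of $B_r\setminus C$ if there is one. Otherwise let it consist of two such items in $B_r\cap S$.

Give every chosen item in $S$, except $i_1$, a regular setting with $\rho_i\ne-1$. These choices do not interfere, because they concern private attributes. Let $\gamma$ and $\gamma'$ be the two profiles obtained by giving $i_1$ any two regular settings and setting all remaining attributes outside $L$ to zero. No item of $C$ other than $i_1$ distinguishes $\gamma$ from $\gamma'$.

**Step 3: summing out $k_n,\dots,k_2$.** We choose a score for every item outside $I_1\cup\{j\}$, the same for $\gamma$ and $\gamma'$. For an item $i\in S$, the score must be $\lambda_i^0$ or $\lambda_i^1$, which amounts to fixing $a_i$.

For each item outside $\bigcup_rI_r\cup\{j\}$, choose a score that is nonzero at $\alpha_L=0$ under both profiles. Outside $C$, the constant $1$ will do. Multiply $p_\alpha$ by these scores. This gives two weight functions of $\alpha_L$, one for each profile, and both are nonzero at $\alpha_L=0$.

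For $r=n,\dots,2$, we multiply the weights by scores on $I_r$ and sum over $\alpha_{k_r}$. This is legitimate because the items of $I_1,\dots,I_{r-1}$ do not measure $k_r$. We choose the scores so that both new weights are nonzero at zero. For each profile, the new weight at zero has the form $u_0z_0+u_1z_1$. Here $u_0\ne0$ and $u_1$ are old weights, and $z_b$ is the product of the new scores when $\alpha_{k_r}=b$. There are two cases.

- If $I_r$ is one item outside $C$, this expression is a nonzero linear form in its score. Two nonzero linear forms have a common point where neither vanishes.
- If $I_r$ consists of two items in $S$, then $z_0\ne0$. Up to a common nonzero factor, the four choices of scores give $z_1/z_0\in\{1,\rho,\rho',\rho\rho'\}$, where $\rho,\rho'\notin\{0,1,-1\}$. At least three of these numbers are distinct. Each profile excludes at most one.

For the profile $\gamma$, let $D_b$ be the final weight at $\alpha_{k_1}=b$, so $D_0\ne0$. Let $N_b$ be the same sum with the additional factor $\theta_j(\alpha)$. Equation (A.3) becomes
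$$N_0+N_1y(a)=\tau(a)\{D_0+D_1y(a)\},\qquad y(a)=\kappa\,\rho_{i_1}^{a_{i_1}}\rho_{i_2}^{a_{i_2}}\rho_{i_3}^{a_{i_3}},\tag{A.4}$$
for $a\in\{0,1\}^{I_1}$, where $\kappa\ne0$. The same equation holds for $\gamma'$, with the same $\tau$, $\rho_{i_2}$ and $\rho_{i_3}$.

**Step 4: item $i_1$ is exceptional.** Suppose that $(N_0,N_1)=c'(D_0,D_1)$ for some $c'$. Then every vertex of the three-dimensional cube satisfies $\tau=c'$ or $D_0+D_1y=0$. Neither set contains two adjacent vertices, so they are the two parity classes. But each parity class contains two comparable vertices, on which $\tau$ differs. This is a contradiction.

So $(N_0,N_1)$ and $(D_0,D_1)$ are linearly independent. By (A.4), $\tau(a)$ is then a Möbius function of $\rho_{i_1}^{a_{i_1}}\rho_{i_2}^{a_{i_2}}\rho_{i_3}^{a_{i_3}}$. On the face $a_{i_1}=0$, this argument takes at least three values, which are the same for $\gamma$ and $\gamma'$. The two Möbius maps are therefore equal. Evaluating them at $a=(1,0,0)$ shows that $\rho_{i_1}$ is the same for both profiles.

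Thus $\rho_{i_1}$ has a common value $\rho\ne1$ in four regular settings. The map $x\mapsto\omega_{i_1}^{-1}(\rho\,\omega_{i_1}(x))$ fixes $t_{i_1}^0$ and $t_{i_1}^1$, and it sends $x_s$ to $y_s$ in those settings. Item $i_1$ is exceptional, contrary to assumption. ∎

### A.6. Proofs of Theorem 3 and Corollary 2

Take a competitor in $\mathcal F_d$ with anchor set $X'$ and $|X'|\le K$. Each $j\notin X'$ has a screen with $S\subseteq X'$ and $|S|\le d$. This screen is exact by Proposition 3.

Each true attribute has only one pure item, and $j\notin S$. So $j$ is not a true anchor. Hence $X'$ contains all $K$ true anchors and nothing else. Lemma A.6 proves Theorem 3.

Füredi et al. (1995) construct, for all $r,s,t\ge2$, a finite bipartite graph with degrees $r$ and $s$ on its two sides and girth $2t$. Take attribute degree 6, item degree $d$ and girth greater than $2d+2$. Then $J=K+6K/d$. Conditions (D1) and (D2) hold with $w=d$. For $m=5$ and $d\ge15$, we have $(m-3)(w-7)>d$.

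For (D3), let $1\le|L|\le d+1$. The attributes in $L$ and the items that measure at least two of them span a forest. Its item vertices have degree at least two, so some attribute has degree at most one. At least five items measure that attribute and no other attribute of $L$. ∎

### A.7. Proofs of Propositions 4 and 5

For Proposition 4, a competitor's screen $(j,S)$ has at most $d$ true anchors in $S$, and $j$ is not an anchor. Define $L$ as in Section A.5. Its anchors lie in $S$, so $L$ is a set of at most $d$ edges, and hence a forest.

If $L$ were nonempty, it would have a leaf other than $j$. That leaf is an item outside $C$ that measures exactly one attribute of $L$, contradicting maximality. So $L$ is empty and the screen is exact. Lemma A.6 applies.

For Proposition 5, first consider a space of the form (1). Contracting mode $i$ with the score $x-t$ multiplies its basis vectors by $t_i^{a_i}-t$ and removes their $i$th factors. The tensors that remain are linearly independent, because $\tau$ changes with $a_i$. The contraction is therefore singular exactly when $t\in\{t_i^0,t_i^1\}$. This is the eigenvalue problem in Step 1.

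Let $j$ be a row of $H$, and let $S$ be the set of anchors of $\mathrm{pa}(j)$. Each $k\in\mathrm{pa}(j)$ is measured by another row of $H$ that measures no other attribute of $\mathrm{pa}(j)$. Together with the anchors outside $S$, these rows form a resolving sequence for all attributes. By Lemma A.1, the column space of $[\mathcal T]_{S\cup\{j\},:}$ contains every generator in (1). So $(j,S)$ is kept in Step 1, and every anchor occurs in such a pair.

When $X$ is the true anchor set, all pairs available in Step 2 are exact, by Proposition 2 or 3. That set is therefore accepted if it is reached. Any set accepted earlier gives a model in $\mathcal F$ with at most $K$ attributes and tensor $\mathcal T$. By Theorem 1 or 3, it is the true model. ∎

## B. Proofs of Supporting Results

### B.1. Proof of Lemma A.1

Fix a configuration $c$ of $\alpha_F$. For each item in the sequence, choose a score that equals one at $c$ and zero when the new attribute of that item is flipped. Strict monotonicity makes this possible. By induction along the sequence, the product of these scores is $\mathbb 1(\alpha_F=c)$.

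The space generated by the sequence is therefore the algebra of all functions of $\alpha_F$. The space $V_B$ is spanned by products of this algebra with the space generated by the remaining items of $B$. The claim follows. ∎

### B.2. Proof of Lemma A.2

For each $\alpha$, the function $\tau$ is constant on the support of $\pi_\alpha$. That support is thus a single point $a(\alpha)$, so $\theta_i(\alpha)=t_i^{a_i(\alpha)}$ for all $i\in S$.

A non-pure item takes at least three values. Hence each $i\in S$ is pure, with response probabilities $t_i^0,t_i^1$. Finally, $\theta_j(\alpha)=\tau(a(\alpha))$. Since $\tau$ is strictly increasing, $S$ measures exactly $\mathrm{pa}(j)$. ∎

### B.3. Proof of Lemma A.3

We adapt the matrix pencil argument for three-way arrays (Leurgans et al., 1993). Enlarge the two resolving sets to a partition $(S_1,S_2)$ of the items other than $j$ and $x$. For $b\in\{0,1\}$, put
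$$E_b=\mathrm{span}\Big\{\bigotimes_{i\in S_1}v(\theta_i(\alpha)):\alpha_k=b\Big\},$$
and define $F_b$ in the same way from $S_2$.

A linear relation among the generators of $E_0$ and $E_1$ is a vector orthogonal to $V_{S_1}$. By Lemma A.1, its restrictions to $\alpha_k=0$ and to $\alpha_k=1$ are also orthogonal to $V_{S_1}$. Hence $E_0\cap E_1=\{0\}$, and likewise $F_0\cap F_1=\{0\}$.

Let $\mathcal T^1$ be the contraction of $\mathcal T$ at mode $j$ with the score $u\mapsto u$. Let $\mathcal T^0$ be its contraction with $1-u$ if $\tau$ has the logit link, and with $1$ otherwise. Write $v_0,v_1$ for the two true response vectors of $x$. Then
$$\mathcal T^s=v_0\otimes M_0^s+v_1\otimes M_1^s,\qquad0\ne M_b^s\in E_b\otimes F_b,\qquad s\in\{0,1\}.$$
The matrices $M_b^s$ are nonzero because their entries are positive.

Let $G_i$ act on mode $i\in S$, with eigenvectors $v(t_i^0)$ and $v(t_i^1)$. Let $\beta_i>0$ be the coefficients of $\tau$. The screen gives
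$$\mathcal T^1=c\Big(\bigotimes_{i\in S}G_i\Big)\mathcal T^0\quad\text{(log or logit link)},\qquad\mathcal T^1=\Big(cI+\sum_{i\in S}G_i\Big)\mathcal T^0\quad\text{(identity link)}.$$
In the first case, $c>0$ and $G_i$ has eigenvalues $1$ and $e^{\beta_i}$. In the second, its eigenvalues are $0$ and $\beta_i$. The eigenvalues are distinct, so it suffices to show that $v_0$ and $v_1$ are eigenvectors of $G_x$.

*Log or logit link.* Contract $\mathcal T^s$ at mode $x$ with a nonzero functional $\psi$. The resulting matrix has less than its maximal rank exactly when $\psi$ annihilates $v_0$ or $v_1$. The operators on $S_1$ and $S_2$ are invertible and preserve rank. Hence $G_x$ permutes the two lines spanned by $v_0$ and $v_1$. Exchanging them would give trace zero, whereas the trace is positive. So both lines are fixed.

*Identity link.* Let $(g_{bb'})$ be the matrix of $G_x$ in the basis $v_0,v_1$. The component of the relation along $v_0$ is
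$$M_0^1=g_{00}M_0^0+g_{01}M_1^0+G'M_0^0+M_0^0G''$$
for some matrices $G'$ and $G''$. Apply projections on the two sides that fix $E_1,F_1$ and annihilate $E_0,F_0$. Only $g_{01}M_1^0$ survives, so $g_{01}=0$. Symmetrically, $g_{10}=0$. ∎

### B.4. Proof of Lemma A.4

With $\beta=\beta_{ik}>0$, the value $\theta_i(\alpha+\mathbf e_k)$ is the image of $x=\theta_i(\alpha)$ under
$$x+\beta,\qquad e^\beta x,\qquad\text{or}\qquad\frac{e^\beta x}{1-x+e^\beta x},$$
according to the link. Each of these is a Möbius map with no fixed point in $(0,1)$. Two Möbius maps that agree at three points are equal. ∎

### B.5. Proof of Lemma A.5

Let $y(x)=x$ for the identity and log links, and $y(x)=x/(1-x)$ for the logit link. Put $z_b=y(g_b)$ and $y_{ab}=y(\tau_{ab})$. Then $\mu(x)$ is a constant multiple of $(y(x)-z_0)/(z_1-y(x))$. Define
$$U(z)=(z-y_{00})(z-y_{11}),\qquad W(z)=(z-y_{10})(z-y_{01}).$$
The hypothesis says that $U(z_0)W(z_1)=U(z_1)W(z_0)$.

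For the identity link, $W-U$ is the nonzero constant $\beta\beta'$. Hence $U(z_0)=U(z_1)$, which gives $z_0+z_1=y_{00}+y_{11}$.

For the other two links, $W(z)-U(z)=\delta z$ with $\delta=e^c(e^\beta-1)(e^{\beta'}-1)\ne0$. Hence $U(z_0)/z_0=U(z_1)/z_1$, which gives $z_0z_1=y_{00}y_{11}$. In each case this is the claimed identity. ∎

### B.6. Proof of Lemma A.6

Label the attributes of both models by their common anchors. Exactness shows that each non-anchor item has the same $\mathbf q$-vector and the same response function in both models. Every anchor occurs in one of these screens, so its two response probabilities also agree.

The joint distribution of the anchors is the image of $\mathbf p$ under a Kronecker product of invertible $2\times2$ matrices. This product is the same in both models, so $\mathbf p$ agrees as well. ∎
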